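# Alexandrov's Theorem for an Arbitrary Bounded Quasiball: Lipschitz Critical Sets and Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\subset\mathbb R^n$, $n\ge2$, be a compact convex set with $0$ in its interior (a bounded quasiball), and consider the perimeter whose surface tension is the support function of $M$. We assume no symmetry, smoothness or strict convexity, so $M$ may be a polytope. We prove that a bounded open set with Lipschitz boundary is critical for this perimeter at fixed volume iff its components are equal homothetic copies of $\operatorname{int}M$. We also prove that every bounded local minimizer at fixed volume, with no regularity assumed beyond finite perimeter, is a single homothetic copy of $M$ up to a null set. Both results follow from an inequality of Heintze–Karcher type. Its remainder measures the failure of weak convexity of the complement, and its constants do not depend on $M$.

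*Keywords:* Quasiball, weak convexity, Wulff shape, crystalline mean curvature, Alexandrov's theorem, Heintze–Karcher inequality

*2020 Mathematics Subject Classification:* 49Q20, 52A21, 53A10

## 1. Introduction

Let $n\ge2$. We write $|F|$ for the Lebesgue measure of $F\subset\mathbb R^n$, $\mathcal H^{n-1}$ for the Hausdorff measure, and $B_r(x)$ for the open Euclidean ball. In the terminology of Ivanov [13], a compact convex set $M\subset\mathbb R^n$ with $0\in\operatorname{int}M$ is a bounded *quasiball*. All quasiballs below are bounded. The Minkowski functional of $M$, its support function, and the *$M$-distance* to a closed set $A$ are
$$\mu_M(x)=\inf\{t>0\mid x\in tM\},\qquad s(p,M)=\max_{x\in M}\langle p,x\rangle,\qquad \varrho_M(x,A)=\min_{a\in A}\mu_M(x-a).$$
A point at which the last minimum is attained is an *$M$-projection* of $x$. The set $A$ is *weakly convex* with respect to $M$ if the following holds for all $z\in\partial M$: whenever $a$ is an $M$-projection of $a+tz$ for some $t>0$, it is an $M$-projection of $a+z$.

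For Euclidean balls this gives Federer's sets of positive reach [8]. Ivanov [13] showed that the metric part of Federer's theory, which links weak convexity to well posedness of the projection, needs neither symmetry nor smoothness of $M$. Hug and Santilli [12] developed the curvature part for uniformly convex norms of class $C^2$. The main rigidity statement of that part is Alexandrov's theorem [1]: a compact connected embedded hypersurface of constant mean curvature is a sphere. In the proof of Montiel and Ros [17] it becomes a statement about weak convexity. Constant mean curvature $(n-1)/R$ forces every inner normal to realize the distance up to length $R$. We ask whether this theorem also holds without regularity of $M$.

For a set $F$ of finite perimeter, with reduced boundary $\partial^*F$ and outer unit normal $\nu$, and a Borel set $B$, put
$$\mathcal P_M(F;B)=\int_{B\cap\partial^*F}s(\nu,M)\,d\mathcal H^{n-1},\qquad \mathcal P_M(F)=\mathcal P_M(F;\mathbb R^n),\qquad Q_M(F)=\frac{\mathcal P_M(F)}{|F|^{(n-1)/n}}.$$
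By Wulff's theorem (see [10]), $Q_M$ is minimized by the *Wulff shapes* $a+RM$.

A bounded set $\Omega$ of finite perimeter and positive measure is called *critical* if
$$\frac{d}{dt}\Big|_{t=0+}Q_M\big((I+tX)(\Omega)\big)\ge0\qquad\forall X\in C_c^\infty(\mathbb R^n;\mathbb R^n).\tag{1}$$
Volume can be restored by a homothety, so (1) says that no smooth volume preserving deformation decreases $\mathcal P_M$ to first order. The derivative is one-sided because $s(\cdot,M)$ need not be differentiable.

For smooth, positively curved $M$, He, Li, Ma and Ge [11] proved that smooth connected critical sets are Wulff shapes. Delgadino and Maggi [6] classified all critical sets of finite perimeter for the Euclidean ball. De Rosa, Kolasiński and Santilli [5] obtained the following result.

**Proposition 1.1.** *Let $s(\cdot,M)$ be an elliptic norm of class $C^{2,\alpha}$, and let $\Omega$ be a critical set with $\mathcal H^{n-1}(\overline{\partial^*\Omega}\setminus\partial^*\Omega)=0$. Then $\Omega$ is, up to a null set, a finite union of equal Wulff shapes with disjoint interiors.*

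Maggi [16] conjectured that critical sets are made of Wulff shapes for every convex surface tension. This includes the *crystalline* case, in which $M$ is a polytope. In that case the mean curvature is nonlocal and the strong maximum principle fails. For general $M$, Morgan [18] treated curves in the plane, and convex sets were studied in [2]. Delgadino, Maggi, Mihaila and Neumayer [7] proved a conditional theorem. It applies to limits of smooth sets whose curvatures, for smooth approximating tensions, become constant at a rate tied to the ellipticity constants.

We prove the conjecture, for every $M$ and in every dimension, in the class of bounded open sets with Lipschitz boundary (Theorem 2.1). We also classify bounded local minimizers without any assumption on their boundary (Theorem 2.2). To our knowledge both results are new for general $M$ when $n\ge3$. We do not settle the conjecture for critical sets that are neither Lipschitz nor local minimizers.

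The proof has three steps.

1. Criticality gives a bounded measurable Cahn–Hoffman field on $\partial\Omega$, as in the crystalline theory of Bellettini, Novaga and Paolini [3]. We extend this field outside $\Omega$ by averaging over a cone of directions.
2. We replace $M$ by smooth quasiballs and $\Omega$ by solutions of obstacle problems. The extension yields a lower bound for the curvature of these solutions. The bound is almost sharp outside a set of small area, and no upper bound is needed. Outward minimality as a form of crystalline mean convexity appears in the work of Chambolle and Novaga [4].
3. We apply the Montiel–Ros argument in a form that contains no ellipticity constant, and pass to the limit. The idea of reading rigidity from the volumes of inner parallel sets and their dilations is due to Julin and Niinikoski [14] in the Euclidean case.

Section 2 states the results, and Section 3 collects facts about the perimeter. Section 4 treats smooth quasiballs, and Section 5 passes to arbitrary ones. Section 6 constructs the extension. The theorems are proved in Section 7.

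## 2. Critical sets and local minimizers

A *Lipschitz set* is a nonempty bounded open set that coincides near each boundary point, in suitable orthonormal coordinates, with the strict subgraph of a Lipschitz function. It need not be connected.

A function $\kappa\in L^\infty(\partial\Omega)$ is called an *$M$-mean curvature* of a Lipschitz set $\Omega$ if
$$\frac{d}{dt}\Big|_{t=0+}\mathcal P_M\big((I+tX)(\Omega)\big)\ge\int_{\partial\Omega}\kappa\,\langle X,\nu\rangle\,d\mathcal H^{n-1}\qquad\forall X\in C_c^\infty(\mathbb R^n;\mathbb R^n).\tag{2}$$
For smooth $\Omega$ and smooth, positively curved $M$, this is the sum of the anisotropic principal curvatures. In general $\kappa$ need not be unique.

**Theorem 2.1.** *Let $M\subset\mathbb R^n$ be a bounded quasiball and let $\Omega$ be a Lipschitz set. The following assertions are equivalent:*

*(i) $\Omega$ is critical;*

*(ii) some constant is an $M$-mean curvature of $\Omega$;*

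*(iii) $\Omega=\bigcup_{i=1}^m\operatorname{int}(a_i+RM)$, where $R>0$ and the sets $a_i+RM$ are pairwise disjoint.*

Let $\Omega$ be a bounded set of finite perimeter and positive measure, and let $\Sigma$ be the support of the measure $\mathcal P_M(\Omega;\cdot)$. We call $\Omega$ a *local minimizer* if there is $\delta>0$ such that $\mathcal P_M(\Omega)\le\mathcal P_M(F)$ whenever
$$|F|=|\Omega|,\qquad|F\triangle\Omega|<\delta,\qquad F\triangle\Omega\subset\Sigma+B_\delta(0).$$

**Theorem 2.2.** *For every bounded quasiball $M\subset\mathbb R^n$, every bounded local minimizer coincides with a Wulff shape up to a null set.*

For a bounded measurable set $\Omega$ and $r>0$ define the compact sets
$$\Omega_r=\{x\mid\ |(x+rM)\setminus\Omega|=0\},\qquad\Omega^r=\Omega_r+rM.$$
Thus $\Omega^r$ is the union of the translates of $rM$ that fit into $\Omega$.

**Theorem 2.3.** *Let $M\subset\mathbb R^n$ be a bounded quasiball. Let a Lipschitz set $\Omega$ have an $M$-mean curvature $\kappa\in L^\infty(\partial\Omega)$ with $\kappa\ge H$, where $H>0$ is a constant. Put $R=(n-1)/H$. Then*
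$$|\Omega|\le\frac{n-1}{n}\int_{\partial\Omega}\frac{s(\nu,M)}{\kappa}\,d\mathcal H^{n-1},\tag{3}$$
*and for all $r\in(0,R)$*
$$|\Omega_r|\le\Big(1-\frac rR\Big)^n\frac Rn\,\mathcal P_M(\Omega),\tag{4}$$
$$|\Omega|+\Big(1-\frac rR\Big)^n|\Omega\setminus\Omega^r|\le\frac Rn\,\mathcal P_M(\Omega).\tag{5}$$

**Remark 2.4.** Suppose that $\Omega$ is open and $A=\mathbb R^n\setminus\Omega$ is weakly convex with respect to $-rM$. Every $x\in\Omega\setminus\Omega_r$ then lies on a normal segment that can be prolonged to a point of $\Omega_r$, so $\Omega\subset\Omega^r$. The remainder in (5) therefore measures the failure of weak convexity of $A$. The proof uses the fact that this quantity is lower semicontinuous when $\Omega$ and $M$ vary together.

## 3. Some properties of the perimeter

We write $\varphi=s(\cdot,M)$ and $\mathcal P=\mathcal P_M$. By $\operatorname{supp}F$ we denote the set of all $x$ with $|F\cap B_r(x)|>0$ for every $r>0$. The following facts are standard and do not require $\varphi$ to be even (see [15], Chapters 12–20).

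- **(P1)** For open $U$, the functional $\mathcal P(\cdot;U)$ is lower semicontinuous under $L^1$ convergence. Subsets of a fixed ball with uniformly bounded perimeters form a precompact family in $L^1$.
- **(P2)** $\mathcal P(F\cup G;B)+\mathcal P(F\cap G;B)\le\mathcal P(F;B)+\mathcal P(G;B)$ for every Borel set $B$.
- **(P3)** $\int_B\varphi(-\nabla u)\,dx=\int_0^\infty\mathcal P(\{u>t\};B)\,dt$ for compactly supported Lipschitz $u\ge0$.
- **(P4)** $\mathcal P(f(F))=\int_{\partial^*F}\varphi((\operatorname{cof}Df)\nu)\,d\mathcal H^{n-1}$ for bounded $F$ and an orientation preserving diffeomorphism $f$.

**Remark 3.1.** Let $F_j\to F$ in $L^1$ and $\limsup\mathcal P(F_j)\le\mathcal P(F)$. By (P1) and the portmanteau theorem, the measures $\mathcal P(F_j;\cdot)$ converge weakly to $\mathcal P(F;\cdot)$.

We also need the classical density estimate.

**Lemma 3.2.** *For $C\ge0$ there are $c,r_0>0$, depending only on $n$, $C$ and positive lower and upper bounds for $\varphi$ on the unit sphere, with the following property. If $F$ has finite perimeter, $x\in\operatorname{supp}F$, $r_1\le r_0$, and*
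$$\mathcal P(F)\le\mathcal P(F\setminus B_r(x))+C|F\cap B_r(x)|\qquad\forall r\in(0,r_1),$$
*then $|F\cap B_r(x)|\ge cr^n$ for all $r\in(0,r_1]$.*

**Proof.** Put $v(r)=|F\cap B_r(x)|>0$. For almost every $r<r_1$ the assumption gives $\mathcal P(F;B_r(x))\le C_1v'(r)+Cv(r)$. The isoperimetric inequality for $F\cap B_r(x)$ then gives $v^{(n-1)/n}\le C_2(v'+v)$. If $r_0$ is small, the term $C_2v$ is at most half of the left-hand side. Hence $(v^{1/n})'\ge1/(2nC_2)$, and we integrate. $\square$

## 4. Outward minimality implies volume estimates for smooth quasiballs

In this section $M$ is *regular*, which means that $\partial M$ is of class $C^\infty$ and has positive Gauss curvature. Then $\varphi$ and $\mu=\mu_M$ are smooth away from $0$. The matrix $D^2\varphi(p)$ annihilates $p$ and is positive definite on $p^\perp$. Moreover,
$$\varphi(\nabla\mu(y))=1,\qquad\nabla\varphi(\nabla\mu(y))=y/\mu(y).\tag{6}$$

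Let $N$ be a bounded open set and $h$ a Borel function on $N$ with $|h|\le C$. Let $G$ be a set of finite perimeter and positive measure, contained in a compact subset of $N$, such that
$$\mathcal P(F)\ge\mathcal P(G)+\int_{F\setminus G}h\,dx\qquad\text{whenever }G\subset F\subset N.\tag{7}$$
Apply Lemma 3.2 to $\mathbb R^n\setminus G$ and $-M$. Together with Lebesgue's density theorem, it shows that $A=\operatorname{supp}(\mathbb R^n\setminus G)$ differs from $\mathbb R^n\setminus G$ by a null set. We therefore always take $G$ to be the open set $\mathbb R^n\setminus A$. We assume that *$h$ is continuous in a neighborhood of $\partial G$*.

Put
$$d(x)=\varrho_{-M}(x,A)=\min_{a\in A}\mu(a-x),$$
and call the minimizers *nearest points*. Note that $G_r=\{d\ge r\}$.

Let $d$ be differentiable at $x\in G$, and let $a$ be a nearest point. The function $\mu(a-\cdot)-d$ attains its minimum at $x$, so $\nabla\mu(a-x)=-\nabla d(x)$. By (6), $\varphi(-\nabla d(x))=1$, and the nearest point is unique and equal to
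$$\pi(x)=x+d(x)\xi(x),\qquad\text{where }\ \xi=\nabla\varphi(-\nabla d).$$
In particular, the level sets $\{d=t\}$ with $t>0$ are null. For $0<\ell<d(x)$, the triangle inequality shows that $d(x+\ell\xi(x))=d(x)-\ell$ and that $\pi(x)$ is the only nearest point to $x+\ell\xi(x)$ (compare [13], Lemma 6.2).

The function $d$ is locally semiconcave in $G$. Hence there is a Borel set $D\subset G$ of full measure at whose points $d$ has a second order Taylor expansion and $\nabla d$ is differentiable relative to its domain, with derivative $D^2d$ ([19], Theorems 13.2 and 13.51).

**Lemma 4.1.** *As $s\to0+$, the measures $m_s(B)=s^{-1}|B\cap\{0<d<s\}|$ converge weakly to $\mathcal P(G;\cdot)$.*

**Proof.** For $F\subset N$, property (P2) and (7) applied to $F\cup G$ give $\mathcal P(F\cap G)\le\mathcal P(F)+C|F\setminus G|$. Let $t>0$ be so small that $G+tM\subset N$. By translation,
$$\mathcal P(F\cap(G-w))\le\mathcal P(F)+C|F\setminus(G-w)|\qquad\forall F\subset G,\ \forall w\in tM.\tag{8}$$

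Choose $w_1,w_2,\dots$ independently and uniformly in $tM$. If $d(x)>t$, then $x+w_j\in G$ for all $j$. If $d(x)<t$, then the interior of $x+tM$ meets $A$, and therefore meets it in a set of positive measure. In this case, almost surely $x+w_j\notin G$ for some $j$. By Fubini's theorem there is a sequence $(w_j)$ such that the sets $G\cap(G-w_1)\cap\dots\cap(G-w_j)$ decrease to $\{d>t\}$, up to a null set. Iterating (8) and using (P1), we obtain
$$\mathcal P(\{d>t\})\le\mathcal P(G)+C|\{0<d\le t\}|.$$
By Remark 3.1, $\mathcal P(\{d>t\};\cdot)\to\mathcal P(G;\cdot)$ weakly as $t\to0+$. By (P3), $m_s$ is the average of these measures over $t\in(0,s)$. $\square$

**Lemma 4.2.** *Let $q$ be smooth near $a\in\partial G$, with $q(a)=0$ and $\nabla q(a)\neq0$. If $\{q>0\}\subset G$ near $a$, then $\operatorname{div}\big(\nabla\varphi(-\nabla q)\big)(a)\ge h(a)$.*

**Proof.** Suppose not. Replace $q$ by $q-\|\cdot-a\|^4$ and put $\zeta=\nabla\varphi(-\nabla q)$. Choose a ball $B\subset N$ centered at $a$ so small that on $\overline B$ we have $\nabla q\ne0$ and $\operatorname{div}\zeta<h$, and on $\overline B\setminus G$ we have $q\le-\|\cdot-a\|^4$.

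For small $\varepsilon>0$ let $U=B\cap\{q>-\varepsilon\}$. The set $Z=U\setminus G$ has compact closure in $B$, and $|Z|>0$ because $a\in A$. We have $\langle\zeta,p\rangle\le\varphi(p)$ for all $p$, with equality when $p$ is the outer normal on $B\cap\partial U$. Thus (P2) and the divergence theorem give
$$\mathcal P(G\cup U)-\mathcal P(G)\le\mathcal P(U)-\mathcal P(U\cap G)\le\int_Z\operatorname{div}\zeta\,dx<\int_Zh\,dx.$$
This contradicts (7). $\square$

For $x\in D$, the map $D\xi(x)=-D^2\varphi(-\nabla d(x))D^2d(x)$ takes values in the hyperplane $T_x=\nabla d(x)^\perp$. Let $J(x,\ell)$ be the determinant of $I+\ell D\xi(x)$ on $T_x$.

**Lemma 4.3.** *If $x\in D$ and $0<\ell<d(x)$, then $\ell\,h(\pi(x))<n-1$ and*
$$J(x,\ell)\ge\Big(1-\frac{\ell\,h(\pi(x))}{n-1}\Big)^{1-n}.$$

**Proof.** On $T_x$, the map $D\xi(x)$ is the product of a positive definite operator and the symmetric operator defined by the form $-D^2d(x)|_{T_x}$. Its eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ are therefore real and depend monotonically on this form. Put $a=\pi(x)$. Since $D^2d(x)\le D^2\mu(a-x)$, differentiation of the second identity in (6) gives $\lambda_i\ge-1/d(x)$. Hence $1+\ell\lambda_i>0$.

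Let $q_\varepsilon$ be the second order Taylor polynomial of $d$ at $x$, minus $\varepsilon\|\cdot-x\|^2$. Then $q_\varepsilon\le d$ near $x$. Let $S$ be a small piece of the hypersurface $\{q_\varepsilon=d(x)\}$ around $x$, and put $\xi_\varepsilon=\nabla\varphi(-\nabla q_\varepsilon)$. The eigenvalues $\lambda_i^\varepsilon$ of $D\xi_\varepsilon(x)$ on $T_x$ satisfy $\lambda_i^\varepsilon\ge\lambda_i$ and tend to $\lambda_i$ as $\varepsilon\to0$. Consequently,
$$\Phi(y,\sigma)=y+\sigma\xi_\varepsilon(y)+(d(x)-\ell)\xi(x),\qquad y\in S,$$
is a diffeomorphism of a neighborhood of $(x,\ell)$ onto a neighborhood of $a$.

Define $q$ near $a$ by $q(\Phi(y,\sigma))=\ell-\sigma$. If $\sigma<\ell$, then $\mu(\Phi(y,\sigma)-y)<d(x)\le d(y)$, so $\Phi(y,\sigma)\in G$. Thus Lemma 4.2 applies to $q$.

The map $D\xi_\varepsilon(y)$ takes values in the tangent space of $S$ at $y$. Hence the level set of $q$ through $\Phi(y,\sigma)$ has that same tangent space, and $\nabla\varphi(-\nabla q)=\xi_\varepsilon(y)$ at $\Phi(y,\sigma)$. The divergence of this field at $a$ is $\sum_i\lambda_i^\varepsilon/(1+\ell\lambda_i^\varepsilon)$. Applying Lemma 4.2 and letting $\varepsilon\to0$, we get
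$$\sum_{i=1}^{n-1}\frac1{1+\ell\lambda_i}=n-1-\ell\sum_{i=1}^{n-1}\frac{\lambda_i}{1+\ell\lambda_i}\le n-1-\ell h(a).$$
The inequality between the arithmetic and geometric means completes the proof. $\square$

**Lemma 4.4.** *Let $c\in\mathbb R$ and $0\le\alpha<\beta$. Let $Y\subset D$ be a Borel set on which $\alpha\le d\le\beta$ and $h\circ\pi\ge c$. Let a Borel set $Y'$ contain the open segments $(x,\pi(x))$ for all $x\in Y$. Then*
$$|Y|\le\int_\alpha^\beta w(\ell)\,d\ell\cdot\liminf_{s\to0+}m_s(Y'),\qquad\text{where }\ w(\ell)=\Big(1-\frac{c\ell}{n-1}\Big)_+^{n-1}.$$

**Proof.** After removing a null set, we may assume that $\alpha<d<\beta$ on $Y$. Fix $\eta>0$ and put
$$I_\eta=\int_\alpha^\beta(w+\eta)\,d\ell,\qquad\psi(t)=\frac1{I_\eta}\int_\alpha^t(w+\eta)\,d\ell.$$
On $Y_s=Y\cap\{d>s\}$ consider the map
$$f(x)=x+\ell(x)\xi(x),\qquad\ell(x)=d(x)-s\psi(d(x)).$$
Then $d(f(x))=s\psi(d(x))$, so $f(Y_s)\subset Y'\cap\{0<d<s\}$. The point $f(x)$ determines its nearest point $\pi(x)$, and hence $\xi(x)$. It also determines $d(x)$, because $\psi$ is strictly increasing. Thus $f$ is injective.

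The map $f$ is differentiable relative to $Y_s$. Its derivative acts on $T_x$ as $I+\ell(x)D\xi(x)$. Since $\langle\nabla d,\xi\rangle=-1$, it acts on $\mathbb R^n/T_x$ as multiplication by $s\psi'(d(x))$. By Lemma 4.3 and the uniform continuity of $w$ on $[0,\beta]$, for all small $s$ we have
$$\det Df(x)\ge\frac s{I_\eta}\cdot\frac{w(d(x))+\eta}{w(\ell(x))}\ge\frac s{I_\eta}\qquad\forall x\in Y_s.$$
The area formula for approximately differentiable maps ([9], 3.1.8 and 3.2.3) gives $|Y_s|\le I_\eta\,m_s(Y')$. Let $s\to0$ and then $\eta\to0$. $\square$

**Lemma 4.5.** *Let $H>0$, $R=(n-1)/H$, $0<r<R$, and $\theta=(1-r/R)^n$. Let $d\le d_0$, and put*
$$b=\mathcal P(G;\{h\le H\}),\qquad\Lambda=\int_0^{d_0}\Big(1+\frac{C\ell}{n-1}\Big)^{n-1}d\ell.$$
*Then*
$$|G|\le\frac{n-1}n\int\frac{d\mathcal P(G;\cdot)}{\max\{h,H\}}+\Lambda b,\tag{9}$$
$$|G_r|\le\theta\,\frac Rn\mathcal P(G)+\Lambda b,\tag{10}$$
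$$|G|+\theta|G\setminus G^r|\le\frac Rn\mathcal P(G)+2\Lambda b.\tag{11}$$

**Proof.** For a closed set $Z\subset\partial G$, let $Z'$ be the set of points of $\overline G$ that have a nearest point in $Z$. It is closed, and $Z'\cap\partial G=Z$. By Lemma 4.1,
$$\limsup_{s\to0+}m_s(Z')\le\mathcal P(G;Z).\tag{12}$$
Put $Y_0=\{x\in D\mid h(\pi(x))\le H\}$ and $Y_1=D\setminus Y_0$. Lemma 4.4 with $c=-C$, together with (12), gives $|Y_0|\le\Lambda b$.

To prove (9), fix $\eta>0$. Choose $H=c_0<c_1<\dots<c_p$ with $c_p>C$, $c_{j+1}\le(1+\eta)c_j$, and $\mathcal P(G;\{h=c_j\})=0$ for $j\ge1$. Let $Z_j=\partial G\cap\{c_j\le h\le c_{j+1}\}$. Lemma 4.4 and (12) give
$$|Y_1|\le\sum_j\frac{n-1}{nc_j}\,\mathcal P(G;Z_j)\le(1+\eta)\frac{n-1}n\int\frac{d\mathcal P(G;\cdot)}{\max\{h,H\}}.$$
This proves (9).

Inequality (10) follows from Lemma 4.4 with $Y=Y_1\cap\{d\ge r\}$, $Y'=G$, $c=H$ and $\alpha=r$.

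To prove (11), let $L$ be the union of all segments $[y,a]$, where $d(y)\ge r$ and $a$ is a nearest point to $y$. This set is compact, and $G_r\subset L\subset G^r$.

If $x\in D\cap L$, then $(x,\pi(x))\subset L$. If $x\in D\setminus L$, then $d(x)<r$ and $(x,\pi(x))$ does not meet $L$. Indeed, suppose that a point of $(x,\pi(x))$ lies on one of the segments $[y,a]$. Its nearest point is unique, so $a=\pi(x)$. Then $x$ and $y$ lie on the same ray from $a$, and $x\in[y,a]$, a contradiction.

Lemma 4.4 now gives
$$|Y_1\cap L|\le\frac Rn\liminf_{s\to0+}m_s(L),\qquad|Y_1\setminus L|\le(1-\theta)\frac Rn\liminf_{s\to0+}m_s(G\setminus L).$$
Since $m_s(G)\to\mathcal P(G)$ and $1+\theta\le1/(1-\theta)$, we obtain $|Y_1|+\theta|Y_1\setminus L|\le\frac Rn\mathcal P(G)$. The set $Y_0$ contributes at most $2\Lambda b$ to the left-hand side of (11). $\square$

## 5. Passage to an arbitrary quasiball

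Now let $M$ be any bounded quasiball. Choose regular quasiballs $M_k$ with $M\subset M_k\subset(1+\frac1k)M$ (see [20], Section 3.4), and write $\mathcal P_k=\mathcal P_{M_k}$. Then $\mathcal P\le\mathcal P_k\le(1+\frac1k)\mathcal P$ as measures.

Let $N$ be a bounded open set, $K\subset N$ a compact set, and $h$ a bounded Borel function on $N$. Let $\Omega\subset O_k\subset K$ be sets of finite perimeter such that
$$|\Omega|>0,\qquad|O_k\setminus\Omega|\to0,\qquad\mathcal P(O_k)\to\mathcal P(\Omega).$$
Assume that
$$\mathcal P(F)\ge\mathcal P(\Omega)+\int_{F\setminus\Omega}h\,dx\qquad\text{whenever }O_k\subset F\subset N\text{ for some }k.\tag{13}$$
Fix $\varepsilon>0$. By (P1), the obstacle problem
$$\min_{O_k\subset F\subset N}\Big(\mathcal P_k(F)-\int_{F\setminus\Omega}(h-\varepsilon)\,dx\Big)\tag{14}$$
has a solution $G_k$.

**Lemma 5.1.** *We have $|G_k\setminus\Omega|\to0$, $\mathcal P_k(G_k)\to\mathcal P(\Omega)$, and $\sup\{\operatorname{dist}(x,O_k)\mid x\in\operatorname{supp}G_k\}\to0$.*

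**Proof.** By (13) and minimality,
$$\mathcal P(\Omega)+\varepsilon|G_k\setminus\Omega|\le\mathcal P_k(G_k)-\int_{G_k\setminus\Omega}(h-\varepsilon)\,dx\le\mathcal P_k(O_k)-\int_{O_k\setminus\Omega}(h-\varepsilon)\,dx.$$
The right-hand side tends to $\mathcal P(\Omega)$. This proves the first two assertions.

Let $x\in\operatorname{supp}G_k$ and $\operatorname{dist}(x,O_k)\ge\delta$. For $r<\delta$, the set $G_k\setminus B_r(x)$ is admissible in (14). Lemma 3.2 gives $|G_k\setminus\Omega|\ge c\min\{\delta,r_0\}^n$, with $c$ and $r_0$ independent of $k$. For fixed $\delta$ this is impossible when $k$ is large. $\square$

Thus, for large $k$, the set $G_k$ lies in a compact subset of $N$, up to a null set. By minimality it satisfies (7) with $M_k$ and $h-\varepsilon$ in place of $M$ and $h$. We take its open representative, as in Section 4.

**Lemma 5.2.** *Let $H>0$. Suppose that $h$ is continuous near $\partial G_k$ for all large $k$, and that $\mathcal P_k(G_k;\{h-\varepsilon\le H\})\to0$. Then $\Omega$ satisfies (4) and (5) with $R=(n-1)/H$.*

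**Proof.** Apply Lemma 4.5 to $G_k$ and $M_k$. The sets $(G_k)_r$ and $(G_k)^r$ are formed with $M_k$. The constant $\Lambda$ can be chosen independent of $k$, and $b\to0$.

If $r_k=rk/(k+1)$, then $r_kM_k\subset rM$, and so $\Omega_r\subset(G_k)_{r_k}$. Hence (10) implies (4).

Suppose that $x\in(G_k)^r$ for infinitely many $k$, say $x\in y_k+rM_k$ with $y_k\in(G_k)_r$. Then
$$|(y_k+rM)\setminus\Omega|\le|G_k\setminus\Omega|\to0.$$
Any limit point $y$ of $(y_k)$ therefore belongs to $\Omega_r$, and $x\in y+rM\subset\Omega^r$. It follows that almost every point of $\Omega\setminus\Omega^r$ belongs to $G_k\setminus(G_k)^r$ for all large $k$. By Fatou's lemma, (11) implies (5). $\square$

## 6. A mean curvature yields a calibration

In this section $\Omega$ is a Lipschitz set with an $M$-mean curvature $\kappa$. Integrals over hypersurfaces are taken with respect to $\mathcal H^{n-1}$. We put $\rho(x)=\operatorname{dist}(x,\partial\Omega)$.

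**Lemma 6.1.** *There is a Borel map $z:\partial\Omega\to M$ such that, for all $f\in C_c^\infty(\mathbb R^n)$ and $e\in\mathbb R^n$,*
$$\int_{\partial\Omega}\langle e,\nu\rangle\big(\langle z,\nabla f\rangle+\kappa f\big)=\int_{\partial\Omega}\varphi(\nu)\langle e,\nabla f\rangle.\tag{15}$$

**Proof.** For $X\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ put $Y_X=(\operatorname{div}X)\nu-(DX)^T\nu$. By (P4), the left-hand side of (2) equals $S(Y_X)$, where
$$S(Y)=\int_{\partial\Omega}\varphi'(\nu;Y)$$
and $\varphi'$ is the directional derivative. The functional $S$ is sublinear and continuous on $L^1(\partial\Omega;\mathbb R^n)$.

If $Y_X=0$, then (2) for $\pm X$ gives $\int\kappa\langle X,\nu\rangle=0$. Hence $Y_X\mapsto\int\kappa\langle X,\nu\rangle$ is a well defined linear functional on a subspace of $L^1$, and it is dominated by $S$. By the Hahn–Banach theorem there is $z\in L^\infty(\partial\Omega;\mathbb R^n)$ such that
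$$\int\langle z,Y\rangle\le S(Y)\quad\forall Y,\qquad\int\langle z,Y_X\rangle=\int\kappa\langle X,\nu\rangle\quad\forall X.$$
The first relation says that $z\in\partial\varphi(\nu)$ almost everywhere, that is, $z\in M$ and $\langle z,\nu\rangle=\varphi(\nu)$. For $X=fe$ we have $Y_X=\langle e,\nabla f\rangle\nu-\langle e,\nu\rangle\nabla f$, and the second relation becomes (15). $\square$

**Lemma 6.2.** *There are a bounded continuous function $h$ on $\mathbb R^n\setminus\overline\Omega$ and a constant $C$ with the following properties.*

*(i) If a bounded set $F$ of finite perimeter contains a neighborhood of $\overline\Omega$, then*
$$\mathcal P(F)\ge\mathcal P(\Omega)+\int_{F\setminus\Omega}h\,dx.$$

*(ii) For all $x\notin\overline\Omega$ sufficiently close to $\partial\Omega$, all $c\in\mathbb R$ and all $v\in\mathbb R^n$,*
$$|h(x)-c|\le C\rho(x)^{1-n}\int_{\partial\Omega\cap B_{C\rho(x)}(x)}\big(|\kappa-c|+\|z-v\|\big).$$

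**Proof.** Fix $a\in\partial\Omega$. In some ball $B_{2r}(a)$, the set $\Omega$ coincides with $\{x_n<u(x')\}$, where $u$ is $L$-Lipschitz on $\mathbb R^{n-1}$. Let $\Gamma$ be the graph of $u$. Let $\mathcal E$ be a closed ball centered at $(0,1)\in\mathbb R^{n-1}\times\mathbb R$, so small that $e_n-L\|e'\|\ge1/2$ for all $e=(e',e_n)\in\mathcal E$.

For $e\in\mathcal E$, the map $(y,t)\mapsto y+te$ is bi-Lipschitz from $\Gamma\times\mathbb R$ onto $\mathbb R^n$, uniformly in $e$. Its Jacobian is $\langle e,\nu(y)\rangle$. Put $p_e(y+te)=y$. Choose a small ball $V$ centered at $a$ such that $p_e(V)\subset B_r(a)$ and $\|x-p_e(x)\|\le C\rho(x)$ for all $x\in V$ and $e\in\mathcal E$.

Let $w\in C_c^\infty(V)$, and let $\chi\in C_c^\infty(B_{2r}(a))$ equal $1$ on $B_r(a)$. Apply (15) to
$$f(x)=\chi(x)\int_0^\infty w(x+te)\,dt.$$
On $\partial\Omega\setminus B_r(a)$ both $f$ and $\nabla f$ vanish. In $B_r(a)$ we have $\langle e,\nabla f\rangle=-w$. The change of variables $x=y+te$ therefore gives
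$$\int_{V\setminus\Omega}\big(\langle z\circ p_e,\nabla w\rangle+(\kappa\circ p_e)\,w\big)\,dx=-\int_{\partial\Omega}w\,\varphi(\nu).\tag{16}$$

We now average over $e$. Let $\omega$ be a smooth probability density supported in $\mathcal E$. For $x\in V\setminus\overline\Omega$ put
$$\zeta_a(x)=\int z(p_e(x))\,\omega(e)\,de,\qquad\kappa_a(x)=\int\kappa(p_e(x))\,\omega(e)\,de.$$
Then $\zeta_a(x)\in M$, and (16) holds with $\zeta_a,\kappa_a$ in place of $z\circ p_e,\kappa\circ p_e$. The substitution $e=(x-y)/t$ shows that $\zeta_a(x)$ and $\kappa_a(x)$ are the integrals of $z$ and $\kappa$ over $\Gamma\cap B_r(a)$ against the Bogovskiĭ type kernel
$$\Theta(x,y)=\langle x-y,\nu(y)\rangle\int_0^\infty\omega\Big(\frac{x-y}t\Big)\frac{dt}{t^{n+1}}.$$
The last integral is a smooth function of $x-y\neq0$, homogeneous of degree $-n$. Hence $\zeta_a$ and $\kappa_a$ are continuous on $V\setminus\overline\Omega$. Moreover, $\Theta(x,\cdot)$ is a probability density that is bounded by $C\rho(x)^{1-n}$ and vanishes outside $B_{C\rho(x)}(x)$, after enlarging $C$.

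Cover $\partial\Omega$ by finitely many such balls $V_i$, with corresponding functions $\zeta_i,\kappa_i$. Choose nonnegative $\chi_i\in C_c^\infty(V_i)$ with $\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ near $\partial\Omega$. Outside $\overline\Omega$ put
$$\zeta=\sum_i\chi_i\zeta_i,\qquad h=\sum_i\big(\chi_i\kappa_i+\langle\nabla\chi_i,\zeta_i\rangle\big).$$
The function $h$ is bounded and continuous. The field $\zeta$ takes values in $M$, since $M$ is convex and contains $0$. Near $\partial\Omega$ we have
$$h-c=\sum_i\big(\chi_i(\kappa_i-c)+\langle\nabla\chi_i,\zeta_i-v\rangle\big),$$
so the bounds for $\Theta$ give (ii).

To prove (i), let $w$ be a mollification of the indicator function of $F$, so fine that $w=1$ near $\overline\Omega$. Apply the averaged identity (16) to each $\chi_iw$ and sum over $i$. We obtain
$$\mathcal P(\Omega)+\int_{\mathbb R^n\setminus\Omega}hw\,dx=\int_{\mathbb R^n\setminus\Omega}\langle\zeta,-\nabla w\rangle\,dx\le\int\varphi(-\nabla w)\,dx\le\mathcal P(F).$$
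The last step is Jensen's inequality. Letting the mollification parameter tend to zero gives (i). $\square$

We now choose the data of Section 5. Put $h=0$ on $\overline\Omega$. Let $X=\sum\chi_ie^{i}$, where $e^{i}$ is the vertical unit vector of the $i$-th chart. Then $\langle X,\nu\rangle$ is bounded below on $\partial\Omega$ by a positive constant. So, in each chart, $x_n-u(x')$ increases strictly along the trajectories of $X$ near $\partial\Omega$.

Let $O_k$ be the image of $\Omega$ under the flow of $X$ at time $1/k$. This is an open set containing $\overline\Omega$, and it lies within distance $O(1/k)$ of $\Omega$. We have $|O_k\setminus\Omega|\to0$, and $\mathcal P(O_k)\to\mathcal P(\Omega)$ by (P4). Let $N$ be a large ball. Lemma 6.2(i) gives (13).

Fix $\varepsilon>0$ and let $G_k$ solve (14). Since $\overline\Omega\subset O_k\subset G_k$, the function $h$ is continuous near $\partial G_k$. It need not be uniformly close to $\kappa$ there, because $z$ is only measurable. The next lemma replaces uniform closeness.

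**Lemma 6.3.** *For every bounded Lipschitz function $\Psi:\mathbb R\to\mathbb R$,*
$$\lim_{k\to\infty}\int\Psi(h)\,d\mathcal P_k(G_k;\cdot)=\int\Psi(\kappa)\,d\mathcal P(\Omega;\cdot).$$

**Proof.** We may replace $\mathcal P_k$ by $\mathcal P$. By Lemma 5.1 and Remark 3.1, $\mathcal P(G_k;\cdot)\to\mathcal P(\Omega;\cdot)$ weakly.

Fix $\eta\in(0,1)$. The constants $C_j$ below depend neither on $\eta$ nor on $k$. Choose continuous, compactly supported $\tilde\kappa$ and $\tilde z$ on $\mathbb R^n$ such that $g=|\kappa-\tilde\kappa|+\|z-\tilde z\|$ satisfies $\int_{\partial\Omega}g<\eta^2$.

Apply Lemma 6.2(ii) with $c=\tilde\kappa(x)$ and $v=\tilde z(x)$. The functions $\tilde\kappa,\tilde z$ are uniformly continuous, and $\mathcal H^{n-1}(\partial\Omega\cap B_r(x))\le C_1r^{n-1}$ for all balls. Hence there is $\delta\in(0,1)$ such that
$$|h(x)-\tilde\kappa(x)|\le\frac\eta2+C\rho(x)^{1-n}\int_{\partial\Omega\cap B_{C\rho(x)}(x)}g\qquad\text{if }x\notin\overline\Omega,\ \rho(x)<\delta.$$
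Call such a point $x$ *exceptional* if $|h(x)-\tilde\kappa(x)|>\eta$. For an exceptional point,
$$\rho(x)^{n-1}\le\frac{2C}\eta\int_{\partial\Omega\cap B_{C\rho(x)}(x)}g.$$
By Vitali's covering lemma, there are exceptional points $x_j$ such that the balls $B_{C\rho(x_j)}(x_j)$ are disjoint and the open set $U=\bigcup_jB_{5C\rho(x_j)}(x_j)$ contains all exceptional points. Then $\sum_j\rho(x_j)^{n-1}\le2C\eta$, and so $\mathcal P(U)+|U|\le C_2\eta$.

The set $G_k\cup U$ has no perimeter in $U$. Lemma 6.2(i), and (P2) on $\mathbb R^n\setminus U$, give
$$\mathcal P(\Omega)-\sup|h|\,\big(|G_k\setminus\Omega|+|U|\big)\le\mathcal P(G_k\cup U)\le\mathcal P(G_k)-\mathcal P(G_k;U)+\mathcal P(U).$$
Hence $\limsup_k\mathcal P(G_k;U)\le C_3\eta$.

By Lemma 5.1, $\rho<\delta$ on $\partial G_k$ for large $k$. Thus $|h-\tilde\kappa|\le\eta$ on $\partial G_k\setminus U$, and
$$\limsup_{k\to\infty}\int|\Psi(h)-\Psi(\tilde\kappa)|\,d\mathcal P(G_k;\cdot)\le C_4\eta.$$
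Finally, $\int\Psi(\tilde\kappa)\,d\mathcal P(G_k;\cdot)$ tends to $\int\Psi(\tilde\kappa)\,d\mathcal P(\Omega;\cdot)$, which differs from $\int\Psi(\kappa)\,d\mathcal P(\Omega;\cdot)$ by at most $C_5\eta^2$. Let $\eta\to0$. $\square$

## 7. Proofs of Theorems 2.1–2.3

**Proof of Theorem 2.3.** Fix $\varepsilon\in(0,H/2)$, and take $h$ and $G_k$ as in Section 6. Apply Lemma 6.3 to a Lipschitz function $\Psi\ge0$ that equals $1$ on $(-\infty,H-\varepsilon]$ and $0$ on $[H,\infty)$. Since $\kappa\ge H$, we get
$$\mathcal P_k(G_k;\{h-\varepsilon\le H-2\varepsilon\})\to0.$$
By Lemma 5.2, inequalities (4) and (5) hold with $(n-1)/(H-2\varepsilon)$ in place of $R$.

Next, apply (9) to $G_k$, with $h-\varepsilon$ and $H-2\varepsilon$ in place of $h$ and $H$. Lemma 6.3 with $\Psi(t)=1/\max\{t-\varepsilon,H-2\varepsilon\}$ gives (3) with $\kappa-\varepsilon$ in place of $\kappa$. It remains to let $\varepsilon\to0$. $\square$

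**Lemma 7.1.** *Let $\Omega$ be a bounded set of finite perimeter and positive measure. Suppose that (4) and (5) hold with $R=n|\Omega|/\mathcal P(\Omega)$ for all $r\in(0,R)$. Then $\Omega$ is, up to a null set, a finite union of sets $W_i=a_i+RM$, and $\mathcal H^{n-1}(W_i\cap W_j)=0$ for $i\ne j$.*

**Proof.** By (5), $|\Omega\setminus\Omega^r|=0$ for all $r<R$. As $r$ increases to $R$, the compact sets $\Omega_r$ decrease to $\Omega_R$. Hence almost every point of $\Omega$ belongs to $\Omega_R+RM$.

Let $a_1,\dots,a_m$ be distinct points of $\Omega_R$. For $r$ close to $R$, the sets $a_i+(R-r)M$ are disjoint subsets of $\Omega_r$. By (4),
$$m(R-r)^n|M|\le(1-r/R)^n|\Omega|,$$
that is, $m|RM|\le|\Omega|$. So $\Omega_R$ is finite. If $m$ is its cardinality, then
$$|\Omega|\le|\Omega_R+RM|\le m|RM|\le|\Omega|.$$
Thus $\Omega=\bigcup W_i$ up to a null set, and the interiors of the sets $W_i$ are disjoint.

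Put $Z=\bigcup_{i\ne j}(W_i\cap W_j)$. At $\mathcal H^{n-1}$-almost every point of $Z$, two of the sets $W_i$ have density $1/2$, so $\Omega$ has density $1$. Therefore $\mathcal P(\Omega)=\sum_i\mathcal P(W_i;\mathbb R^n\setminus Z)$. On the other hand, $\mathcal P(M)=n|M|$, and so
$$\mathcal P(\Omega)=\frac{n|\Omega|}R=\sum_i\mathcal P(W_i).$$
It follows that $\mathcal H^{n-1}(Z)=0$. $\square$

**Proof of Theorem 2.1.** Put $H=(n-1)\mathcal P(\Omega)/(n|\Omega|)$.

(i) $\Leftrightarrow$ (ii). Differentiation of $Q_M$ shows that (1) is the same as (2) with $\kappa\equiv H$. If any constant $\kappa$ satisfies (2), then the choice $X(x)=\pm x$ near $\overline\Omega$ gives $(n-1)\mathcal P(\Omega)=\kappa n|\Omega|$, so $\kappa=H$.

(ii) $\Rightarrow$ (iii). Theorem 2.3 applies with $R=n|\Omega|/\mathcal P(\Omega)$. By Lemma 7.1, $\overline\Omega=\bigcup W_i$, and the closed set $Z=\bigcup_{i\ne j}(W_i\cap W_j)$ is $\mathcal H^{n-1}$-null.

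Let $\Omega'$ be a component of $\Omega$. A closed $\mathcal H^{n-1}$-null set cannot disconnect a connected open set, so $\Omega'\setminus Z$ is connected. The sets $W_i$ divide it into finitely many disjoint, relatively closed parts. Hence it lies in one $W_i$, and $\Omega'\subset\operatorname{int}W_i$. Since $\operatorname{int}W_i\subset\operatorname{int}\overline\Omega=\Omega$, we get $\Omega'=\operatorname{int}W_i$. Distinct components of a Lipschitz set have disjoint closures, which gives (iii).

(iii) $\Rightarrow$ (ii). By Wulff's theorem, each component minimizes $Q_M$ and is therefore critical. So it satisfies (2) with $\kappa\equiv(n-1)/R$. Adding these inequalities gives (2) for $\Omega$. $\square$

**Proof of Theorem 2.2.** The indicator function of $\Omega$ is almost everywhere constant on each ball that misses $\Sigma$. So, for $\lambda$ close to $1$, the set $(\lambda\Omega)\triangle\Omega$ has small measure and lies close to $\Sigma$, up to a null set. Restoring the volume of a competitor by a homothety, we find $\delta_1>0$ such that
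$$Q_M(F)\ge Q_M(\Omega)\qquad\text{if }|F\triangle\Omega|<\delta_1\text{ and }F\triangle\Omega\subset\Sigma+B_{\delta_1}(0).\tag{17}$$

For $x\in\Sigma$ and small $r$, (17) gives
$$\mathcal P(\Omega\setminus B_r(x))\ge\mathcal P(\Omega)\Big(1-\frac{|\Omega\cap B_r(x)|}{|\Omega|}\Big).$$
By Lemma 3.2, $\Omega$ has positive lower density at every point of $\Sigma$, and hence at every point of $\operatorname{supp}\Omega$. After a change on a null set, we may assume that $\Omega=\operatorname{supp}\Omega$. Then $\Omega$ is compact and $\partial\Omega\subset\Sigma$.

Put $H=(n-1)\mathcal P(\Omega)/(n|\Omega|)$ and fix $\varepsilon\in(0,H/3)$. If $N$ is a sufficiently thin open neighborhood of $\Omega$, then $|N\setminus\Omega|$ is small, and (17) gives
$$\mathcal P(F)\ge\mathcal P(\Omega)\Big(1+\frac{|F\setminus\Omega|}{|\Omega|}\Big)^{(n-1)/n}\ge\mathcal P(\Omega)+(H-\varepsilon)|F\setminus\Omega|\qquad\text{if }\Omega\subset F\subset N.$$
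This is (13) with $O_k=\Omega$ and $h\equiv H-\varepsilon$. The set $\{h-\varepsilon\le H-3\varepsilon\}$ is empty, so Lemma 5.2 applies with $H-3\varepsilon$ in place of $H$. Letting $\varepsilon\to0$, we obtain the hypotheses of Lemma 7.1. Thus $\Omega=W_1\cup\dots\cup W_m$ and $Q_M(\Omega)=m^{1/n}Q_M(M)$.

Suppose that $m\ge2$. The points of $\partial W_1$ that lie in no other $W_j$ are dense in $\partial W_1$, so $\partial W_1\subset\Sigma$. Let $F$ be obtained from $\Omega$ by replacing $W_1$ with $a_1+\lambda RM$, where $\lambda<1$ is close to $1$. Then $F$ is admissible in (17). By the strict Hölder inequality,
$$Q_M(F)\le\frac{m-1+\lambda^{n-1}}{(m-1+\lambda^n)^{(n-1)/n}}\,Q_M(M)<m^{1/n}Q_M(M).$$
This contradicts (17). Hence $m=1$. $\square$
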